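\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Regularized rolling horizon policies]{Regularized rolling horizon
policies and approximate certainty equivalence for multistage stochastic
programs with market impact costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider multistage stochastic programs on an arbitrary finite scenario tree,
with random linear rewards, random targets, a deterministic matrix, separable even
convex costs, and no inequality constraints. For quadratic costs, it is optimal to
replan at each stage with the random data replaced by their conditional expectations.
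We show that this rolling horizon policy can fail badly for the $3/2$-power costs of
the square-root law of market impact. With $T$ stages and zero targets, its worst-case
share of the optimal profit is of exact order $T^{-1/2}$. We then add a quadratic
regularization with adaptive penalties. The new policy uses the same conditional
expectations and solves one deterministic conic program per stage. For every horizon,
dimension, and distribution, it does at least as well as any policy that knows the
distribution but pays $7$ times the impact costs. Finally, among finite, even,
superlinear convex costs vanishing only at zero, we characterize those for which
conditional expectations suffice to obtain both the optimal cost (zero rewards) and the
optimal profit (zero targets) within a constant factor: the cost and its conjugate
must both satisfy a doubling condition.
\end{abstract}

\maketitle

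A policy for a multistage stochastic program is usually computed in one of two ways.
The first is to model the distribution of the data and approximate the recourse
functions, as in Stochastic Dual Dynamic Programming (SDDP) \cite{pereira}. The general
complexity bounds for SDDP are exponential in the state dimension
\cite{lan,zhangsun,leclere}, and the dimension-free bound for the variant in
\cite{barros} is at least exponential in the horizon. First-order methods on the
scenario tree \cite{jaillet} also need access to the distribution. The second way is to
replace the random data by forecasts, solve a deterministic problem, implement its first
decision, and start again at the next stage. We call this the Rolling Horizon (RH)
policy; it is also known as certainty equivalent model predictive control. By the theorem
of Simon and Theil \cite{simon,theil}, it is optimal for quadratic costs and additive
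uncertainty.

Guigues, Lejeune, and Tekaya \cite{glt} extended the quadratic regularization of SDDP from
\cite{asamov} to nonlinear problems. They applied it to portfolios whose market impact
cost is the $3/2$ power of the traded amount, and they closed by asking for a
regularization whose advantage can be proved. For these costs RH is a standard tool
\cite{boyd}, but the theorem of Simon and Theil and the explicit trading rules of
\cite{gp} no longer apply. We look for a provable advantage of regularization in the RH
setting, which leads to three questions:
\begin{itemize}
\item[a)] How much can RH lose under $3/2$-power impact costs?
\item[b)] Can a quadratic regularization bound the loss independently of the horizon,
the dimension, and the distribution?
\item[c)] For which cost functions can forecasts alone give such a bound?
\end{itemize}
We answer them for the problems of section \ref{sec:form}: the matrix is deterministic,
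the costs are separable and even, there are no inequality constraints, and the forecasts
are exact conditional expectations. The data have finite support and may depend on the
past in any way.
\begin{itemize}
\item[a)] \textbf{Worst case of RH.} With zero targets, RH always earns at least the share
$1/(14\sqrt T)$ of the optimal profit, and there are instances where it earns at most
$57/\sqrt T$ (Theorem \ref{thm:rh}). Up to a logarithmic factor, this also happens with
interstage independent symmetric data. With zero rewards, its cost can exceed the
optimal cost by a factor of order $T^{1/6}$.
\item[b)] \textbf{RH-REG: Regularized Rolling Horizon.} We replace each impact cost by a
Moreau envelope whose penalty decreases as the multiplier of that cost fluctuates.
The resulting policy is at least as good as any policy that is charged $7$ times the impact
costs (Theorem \ref{thm:reg}). Its cost is at most $7$ times the optimal cost when rewards
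are zero. Its profit is at least $1/49$ of the optimal profit when targets are zero.
\item[c)] \textbf{Approximate certainty equivalence.} Let $\phi$ be a finite, even,
superlinear convex cost vanishing only at zero. Forecasts suffice to obtain both the optimal
cost and the optimal profit within a constant factor if and only if $\phi$ and $\phi^*$
are doubling (Theorems \ref{thm:suff} and \ref{thm:char}). This covers $|u|^p$ for all
$1<p<\infty$. It excludes the sum of a proportional cost and an impact cost.
\end{itemize}

The closest work known to us is the following. Brokmann, Itkin, Muhle-Karbe, and Schmidt
\cite{brokmann} replace a power-law impact cost by a quadratic one tuned to the model, and
observe small losses numerically. Yan and Reiffers-Masson \cite{yan} give bounds for
certainty equivalent policies that are small when the noise is small. We are not aware of
an earlier constant-factor guarantee for nonquadratic costs that uses only forecasts and
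is uniform in the distribution, dimension, and horizon. Our penalties are modelled on the
step sizes of AdaGrad \cite{adagrad}. The deterministic inequalities in our proofs are in
the spirit of the pathwise Burkholder--Davis--Gundy inequalities of \cite{bs}, and the link
between martingale inequalities and adaptive online algorithms is developed in \cite{zigzag}.

Section \ref{sec:form} states the problem and the algorithms. Section \ref{sec:reg}
analyzes RH-REG and section \ref{sec:rh} analyzes RH. General costs are treated in section
\ref{sec:gen} and portfolio models in section \ref{sec:port}. Two proofs are deferred to the
Appendix.

\medskip
Our notation is as follows:
\par - $\langle x,y\rangle=x^\top y$, and $f^*$ is the convex conjugate of $f$.
\par - $\varphi(u)=\frac23|u|^{3/2}$ and $\psi(y)=y|y|$, so that
$\varphi^*(y)=\frac13|y|^3$ and $\psi=(\varphi')^{-1}$.
\par - For a sequence $v_1,\dots,v_T$ we set $v_0=0$ and $\Delta v_t=v_t-v_{t-1}$.
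\par - For a real sequence, $S_t(v)=(\sum_{s=1}^t(\Delta v_s)^2)^{1/2}$, with $S_t(v)=0$ for
$t\le0$, and $S(v)=S_T(v)$.
\par - For a sequence $(y_t)$ of vectors, $y_{\cdot j}$ is the sequence of $j$-th components.

\section{Rolling horizon policies: Formulation and algorithms}\label{sec:form}

\subsection{Problem formulation and assumptions}

Let $\F_1\subset\dots\subset\F_T$ be a filtration on a finite probability space, that is, a
scenario tree, and let $\E_t=\E[\,\cdot\,|\F_t]$. A \emph{policy} is a random vector
$x=(x_1,\dots,x_T)\in\R^n$ whose block $x_t\in\R^{n_t}$, $n_t\ge0$, is $\F_t$-measurable.
We are given $\F_T$-measurable rewards $\alpha\in\R^n$ and targets $b\in\R^N$, and we minimize
over policies
\begin{equation}\label{pb}
F(x)=\E\Big[\sum_{j=1}^N\phi_j\big((Ax-b)_j\big)-\langle\alpha,x\rangle\Big].
\end{equation}
The rows of $A$ may couple any stages. Linear dynamics with additive noise take this form
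once the states are eliminated. Throughout the paper we assume:
\begin{itemize}
\item[(H0)] The matrix $A$ is deterministic and injective. Each $\phi_j:\R\to\R$ is even and
convex, $\phi_j(u)>0=\phi_j(0)$ for $u\ne0$, and $\phi_j(u)/u\to\infty$ as $u\to\infty$.
\end{itemize}
Then $F$ has a minimizer $x^*$, and we write $F^*=F(x^*)$. If $\alpha=0$ we call $F(x)$ the
\emph{cost} of $x$. If $b=0$ we call $-F(x)$ the \emph{profit} of $x$.
The square-root law of market impact, together with quadratic risk terms, corresponds to:
\begin{itemize}
\item[(H1)] There is a set $I$ such that $\phi_j=\varphi$ for $j\in I$ and
$\phi_j(u)=u^2/2$ for $j\notin I$.
\end{itemize}

The \emph{forecasts} at stage $t$ are $\alpha^t=\E_t\alpha$ and $b^t=\E_tb$.
A \emph{forecast-based rule} computes $x_t$ from $(\alpha^s,b^s)_{s\le t}$. The rule may depend
on $A$, the block sizes, and the $\phi_j$, but not on the tree or on the distribution of
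$(\alpha,b)$.

\subsection{Rolling Horizon}

All our policies fit the following scheme. A \emph{response} is a continuous nondecreasing
function $r$ from $\R$ onto $\R$. Its \emph{surrogate cost} $\hat\phi$ is the conjugate of
$y\mapsto\int_0^yr$. This cost is finite, strictly convex, and superlinear, and
$y\in\partial\hat\phi(u)$ if and only if $u=r(y)$.

\medskip
\noindent\textbf{Rolling horizon scheme.} For $t=1,\dots,T$:
\begin{itemize}
\item[Step 1)] \textbf{Surrogate costs.} For each $j$, choose a response $r_{t,j}$ as a function
of $y_{1,j},\dots,y_{t-1,j}$. Let $\hat\phi_{t,j}$ be its surrogate cost.
\item[Step 2)] \textbf{Planning.} Compute the solution $x^t\in\R^n$ of
\begin{equation}\label{plan}
\min_x\Big\{\sum_j\hat\phi_{t,j}\big((Ax-b^t)_j\big)-\langle\alpha^t,x\rangle\;:\;
x_s=x_s^{t-1}\text{ for }s<t\Big\}.
\end{equation}
Set $u_t=Ax^t-b^t$ and let $y_t\in\R^N$ be the multiplier of least norm satisfying the
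optimality conditions
\begin{equation}\label{kkt}
u_{t,j}=r_{t,j}(y_{t,j})\ \text{ for all }j,\qquad (A^\top y_t-\alpha^t)_s=0\ \text{ for all }s\ge t.
\end{equation}
\item[Step 3)] \textbf{Decision.} Implement the block $x_t^t$.
\end{itemize}
By (H0), problem \eqref{plan} has a unique solution and multipliers exist. The scheme is a
forecast-based rule, and the policy it produces is $x^T$. The policy \textbf{RH} uses the true
costs. Under (H1) this means $r_{t,j}=\psi$ for $j\in I$ and $r_{t,j}(y)=y$ for $j\notin I$.

\subsection{Regularized Rolling Horizon}

Assume (H1). The policy \textbf{RH-REG} keeps the quadratic terms and uses, for $j\in I$,
\begin{equation}\label{moreau}
\hat\phi_{t,j}(u)=\min_{w\in\R}\Big\{\tfrac54\varphi(w)+\lambda_{t,j}(u-w)^2\Big\},
\qquad \lambda_{t,j}=\frac{5}{2S_{t-1}(y_{\cdot j})}.
\end{equation}
The value $\lambda_{t,j}=+\infty$ means $w=u$. The corresponding response is
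\begin{equation}\label{resp}
r_{t,j}(y)=\tfrac{16}{25}\psi(y)+\tfrac15S_{t-1}(y_{\cdot j})\,y .
\end{equation}
With the conic representation of $\varphi$ recalled in \cite{glt}, problem \eqref{plan} is a
deterministic second-order cone program.

The reason for \eqref{moreau} is the following. Random trades partly cancel, so one more small
trade is cheap in expectation when many others are to come. RH does not see these trades,
and near $0$ it prices a small trade with the infinite curvature of $\varphi$. RH-REG
lowers this curvature according to the fluctuations observed so far.

\section{Performance analysis of RH-REG}\label{sec:reg}

We use one result from martingale theory, Burkholder's inequality
\cite[Theorem 3.1]{burkholder}: for every real martingale $(v_t)_{t=1}^T$ and $1<p<\infty$,
\begin{equation}\label{burk}
\|S(v)\|_{L^p}\le\max\Big(p-1,\frac1{p-1}\Big)\,\|v_T\|_{L^p}.
\end{equation}
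The next lemma reduces the analysis of the scheme to a deterministic question about one
coordinate at a time.

\begin{lemma}\label{lem:comp}
Let $x$ be produced by the rolling horizon scheme and set
\begin{equation}\label{defP}
P_j=\sum_{t=1}^Ty_{t,j}\Delta u_{t,j}-\phi_j(u_{T,j}).
\end{equation}
Let $\bar x$ be any policy and let $\bar u_t=\E_t[A\bar x-b]$. Then
\[
F(x)\le\sum_j\E\big[S(y_{\cdot j})S(\bar u_{\cdot j})-P_j\big]-\E\langle\alpha,\bar x\rangle .
\]
\end{lemma}
\begin{proof}
Let $e_t=x^t-\E_t\bar x$, so that $Ae_t=u_t-\bar u_t$ and $e_T=x-\bar x$. The blocks $s<t$ of
$\Delta e_t$ vanish, because of the constraints in \eqref{plan} and because $\bar x_s$ is
$\F_{t-1}$-measurable. Hence \eqref{kkt} gives
\[
\langle y_t,\Delta u_t-\Delta\bar u_t\rangle=\langle\alpha^t,\Delta e_t\rangle .
\]
Since $\Delta e_t$ is $\F_t$-measurable, the right-hand side has expectation
$\E\langle\alpha,\Delta e_t\rangle$. Since $(\bar u_t)$ is a martingale and $y_0=0$, we have
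$\E\langle y_{t-1},\Delta\bar u_t\rangle=0$. Summing over $t$, we get
\[
\E\sum_t\langle y_t,\Delta u_t\rangle-\E\langle\alpha,x\rangle
=\E\sum_t\langle\Delta y_t,\Delta\bar u_t\rangle-\E\langle\alpha,\bar x\rangle .
\]
As $u_T=Ax-b$, the left-hand side equals $F(x)+\sum_j\E P_j$. We conclude with the
Cauchy--Schwarz inequality in $t$, for each $j$.
\end{proof}

\begin{proposition}\label{prop:C}
Let (H1) hold and let $C\ge1$. Suppose that the scheme uses $r_{t,j}(y)=y$ for $j\notin I$,
and that in every scenario
\begin{equation}\label{condP}
P_j\ge\frac{8}{3C^2}\,S(y_{\cdot j})^3\qquad\text{for all }j\in I.
\end{equation}
Then its policy $x$ satisfies, for every policy $\bar x$,
\begin{equation}\label{guar}
F(x)\le\E\Big[C\sum_{j\in I}\varphi\big((A\bar x-b)_j\big)
+\sum_{j\notin I}\tfrac12(A\bar x-b)_j^2-\langle\alpha,\bar x\rangle\Big].
\end{equation}
In particular $F(x)\le CF^*$ if $\alpha=0$, and $-F(x)\ge-F^*/C^2$ if $b=0$.
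\end{proposition}
\begin{proof}
Write $S=S(y_{\cdot j})$ and $\bar S=S(\bar u_{\cdot j})$. For $j\notin I$ we have
$u_{\cdot j}=y_{\cdot j}$ and $P_j=S^2/2$. Therefore
$\E[S\bar S-P_j]\le\E\bar S^2/2=\E\bar u_{T,j}^2/2$. For $j\in I$, maximizing over $S$ gives
\[
S\bar S-\frac{8}{3C^2}S^3\le\frac{C}{\sqrt8}\,\varphi(\bar S),
\]
and \eqref{burk} with $p=3/2$ gives $\E\varphi(\bar S)\le\sqrt8\,\E\varphi(\bar u_{T,j})$.
Lemma \ref{lem:comp} now yields \eqref{guar}. For the last two claims, take $\bar x=x^*$ and
$\bar x=x^*/C^2$ respectively.
\end{proof}

The multipliers need not form a martingale, so we prove \eqref{condP} for arbitrary sequences.

\begin{lemma}\label{lem:path}
Let $y_1,\dots,y_T$ be real numbers, and write $d_t=|\Delta y_t|$ and $S_t=S_t(y)$. Then
\begin{equation}\label{cubic}
\sum_ty_t\big(\psi(y_t)-\psi(y_{t-1})\big)\ge\frac23|y_T|^3+\frac{2-\sqrt2}{3}\sum_td_t^3 .
\end{equation}
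Moreover, if $u_t=\frac{16}{25}\psi(y_t)+\mu_ty_t$ with $\mu_t=S_{t-1}/5$, then
\begin{equation}\label{pathineq}
\sum_ty_t\Delta u_t-\varphi(u_T)\ge\frac{8}{147}S_T^3 .
\end{equation}
\end{lemma}
\begin{proof}
Summation by parts shows that the left-hand side of \eqref{cubic} equals
$\frac23|y_T|^3+\sum_tD_t$, where
$D_t=\frac13|y_t|^3-\frac13|y_{t-1}|^3-\psi(y_{t-1})\Delta y_t$.
To bound $D_t/d_t^3$ we may assume $\Delta y_t=1$. Then
$D_t=\int_0^12(1-\tau)|y_{t-1}+\tau|\,d\tau$. This is smallest when $-y_{t-1}$ is the median
$1-1/\sqrt2$ of the density $2(1-\tau)$, and there it equals $(2-\sqrt2)/3$. This proves
\eqref{cubic}.

For the linear part of $u_t$ we use the identity
\[
y_t(\mu_ty_t-\mu_{t-1}y_{t-1})=\tfrac12\mu_ty_t^2-\tfrac12\mu_{t-1}y_{t-1}^2
+\tfrac12\mu_{t-1}d_t^2+\tfrac12(\mu_t-\mu_{t-1})y_t^2 .
\]
Since $(\mu_t)$ is nondecreasing, it gives
\begin{equation}\label{lin}
\sum_ty_t(\mu_ty_t-\mu_{t-1}y_{t-1})\ge\tfrac12\mu_Ty_T^2+\tfrac1{10}\sum_tS_{t-2}d_t^2 .
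\end{equation}
Next, integrate $\sqrt s\le S_{t-2}+(s-S_{t-2}^2)^{1/2}$ over $[S_{t-1}^2,S_t^2]$. With $d_0=0$
we obtain
\[
\tfrac23(S_t^3-S_{t-1}^3)\le S_{t-2}d_t^2+\tfrac23\big((d_{t-1}^2+d_t^2)^{3/2}-d_{t-1}^3\big).
\]
We have $(d_{t-1}^2+d_t^2)^{3/2}\le\sqrt2(d_{t-1}^3+d_t^3)$. Summing over $t$ and dividing by
$10$ gives
\begin{equation}\label{lag}
\tfrac1{15}S_T^3\le\tfrac1{10}\sum_tS_{t-2}d_t^2+\tfrac{2\sqrt2-1}{15}\sum_td_t^3 .
\end{equation}
Note that $\frac{16}{25}\cdot\frac{2-\sqrt2}{3}>0.124>\frac{2\sqrt2-1}{15}$. Writing $v=|y_T|$
and $\mu=\mu_T$, we deduce from \eqref{cubic}, \eqref{lin}, and \eqref{lag} that
\[
\sum_ty_t\Delta u_t\ge\tfrac1{15}S_T^3+\tfrac{32}{75}v^3+\tfrac12\mu v^2 .
\]
On the other hand, $(1+s)^{3/2}\le1+\frac32s+\frac38s^2$ for $s\ge0$, so
\[
\varphi(u_T)=\tfrac23\big(\tfrac{16}{25}v^2+\mu v\big)^{3/2}
\le\tfrac{128}{375}v^3+\tfrac45\mu v^2+\tfrac5{16}\mu^2v .
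\]
The left-hand side of \eqref{pathineq} is therefore at least
\[
\tfrac1{15}S_T^3-\Big(-\tfrac{32}{375}v^3+\tfrac3{10}\mu v^2+\tfrac5{16}\mu^2v\Big).
\]
The maximum of the bracket over $v\ge0$ is $1.35\ldots\mu^3$, attained at $v=2.78\ldots\mu$.
It is thus at most $\frac32\mu^3\le\frac3{250}S_T^3$. Finally,
$\frac1{15}-\frac3{250}=\frac{41}{750}>\frac8{147}$.
\end{proof}

\begin{theorem}[Performance of RH-REG]\label{thm:reg}
Let (H0) and (H1) hold. For every finite scenario tree and all $\alpha$, $b$, the policy $x$ of
RH-REG satisfies \eqref{guar} with $C=7$. In particular, its cost is at most $7F^*$ if
$\alpha=0$, and its profit is at least $1/49$ of the optimal profit if $b=0$.
\end{theorem}
\begin{proof}
By \eqref{kkt}, \eqref{resp}, and \eqref{pathineq}, condition \eqref{condP} holds with $C=7$.
Apply Proposition \ref{prop:C}.
\end{proof}

The quadratic terms carry the factor $1$ in \eqref{guar}. For $I=\emptyset$ we thus recover the
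theorem of Simon and Theil.

\section{Worst-case analysis of RH}\label{sec:rh}

\begin{theorem}[Performance of RH]\label{thm:rh}
Consider problems satisfying (H0) and (H1).
\begin{itemize}
\item[(i)] The policy RH satisfies \eqref{guar} with $C=\sqrt{14}\,T^{1/4}$. If $b=0$, it earns at
least the share $1/(14\sqrt T)$ of the optimal profit.
\item[(ii)] For $T=2,4,8,\dots$, there is an instance with $b=0$ and positive optimal profit of
which RH earns at most the share $57/\sqrt T$.
\item[(iii)] For infinitely many $T$, there is an instance with $b=0$ and independent symmetric
rewards $\alpha_1,\dots,\alpha_T$, with $\alpha_t$ revealed at stage $t$, on which the share is
$O(T^{-1/2}\log^{9/2}T)$.
\item[(iv)] There is $c>0$ such that, for $T=2,4,8,\dots$, some instance with $\alpha=0$ and $F^*>0$
has RH cost at least $c\,T^{1/6}F^*$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) For $j\in I$ we have $u_{t,j}=\psi(y_{t,j})$ and $\varphi(u_{T,j})=\frac23|y_{T,j}|^3$.
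By \eqref{cubic} and H\"older's inequality,
$P_j\ge\frac{2-\sqrt2}{3\sqrt T}S(y_{\cdot j})^3$. Since $2-\sqrt2>8/14$,
Proposition \ref{prop:C} applies with $C^2=14\sqrt T$.

The instances in (ii)--(iv) share one cost term. Let $m$ be a power of $2$ and let
$v_1,\dots,v_m\in\{-1,1\}^m$ be the rows of a Hadamard matrix. For $z\in\R^m$ set
\[
H(z)=\frac1m\sum_{k=1}^m\varphi\Big(\sum_{i=1}^mz_iv_{i,k}\Big).
\]
Positive weights such as $1/m$ can be absorbed in $A$ and $b$ because $\varphi$ is homogeneous.
Orthogonality of the $v_i$ and Jensen's inequality give, for each $i$ and each $s\in\R$,
\begin{equation}\label{had}
\varphi(z_i)\le H(z)\le\varphi(\|z\|_2),\qquad \nabla H(s\mathbf e_i)=\varphi'(s)\mathbf e_i ,
\end{equation}
where $\mathbf e_i$ is the $i$-th unit vector. Let $\varepsilon_i$ be uniform random signs and
let $\pi_i\in\R^3$ be uniform random permutations of $(-2,1,1)$, all independent. They all have mean zero.

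(ii) There are $m$ rounds of two stages, so $T=2m$. At stage $2i-1$ we observe $\varepsilon_i$ and
choose $a_i\in\R$, with unit reward $\varepsilon_i$. At stage $2i$ we observe $\pi_i$ and choose
$g_i\in\R^3$, with reward vector $\sqrt2\,\varepsilon_i\pi_i$. The cost is
\[
H(z)+\sum_{i,k}\varphi(g_{i,k}),\qquad z_i=a_i+g_{i,1}+g_{i,2}+g_{i,3}.
\]
We show by induction that RH ends round $i$ with $z_i=0$. Suppose $z_1=\dots=z_{i-1}=0$. By
\eqref{had}, the following plans satisfy the optimality conditions of \eqref{plan}, with all
variables of later rounds equal to zero.
\begin{itemize}
\item At stage $2i-1$: $a_i=4\varepsilon_i$ and $g_{i,k}=-\varepsilon_i$ for all $k$, so that
$z_i=\varepsilon_i$.
\item At stage $2i$: $g_{i,k}=\psi(\sqrt2\,\varepsilon_i\pi_{i,k})$. These three numbers sum to
$\varepsilon_i(-8+2+2)$, so that $z_i=0$.
\end{itemize}
The final value of $H$ is zero, and the profit of RH is
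\[
m\Big(4+\sum_k\varphi^*(\sqrt2\,\pi_{1,k})\Big)=m\big(4+\tfrac{20}3\sqrt2\big).
\]
By \eqref{had}, the policy $g=0$, $a_i=\sqrt m\,\varepsilon_i$ earns at least
$m^{3/2}-\varphi(m)=m^{3/2}/3$. The ratio of the two profits is at most
$(12+20\sqrt2)/\sqrt m\le57/\sqrt T$.

(iii) See the Appendix.

(iv) Keep the stages and observations of (ii), with no rewards and with scalar $g_i$. Let
$\kappa=m^{1/12}$ and $\rho=10/(9\kappa^2+10)$. The cost is
\[
\kappa H(z)+\sum_i\varphi(a_i)+\kappa\sum_{i,k}\varphi\big(g_i-\tfrac52\rho\,\varepsilon_i\pi_{i,k}\big),
\qquad z_i=\varepsilon_i-a_i-g_i .
\]
Suppose again that $z_1=\dots=z_{i-1}=0$. At stage $2i-1$ the plan is zero in later rounds and
\[
(a_i,z_i,g_i)=\frac{\varepsilon_i}{9\kappa^2+10}\,(9\kappa^2,9,1),
\]
because then $\varphi'(a_i)=\kappa\varphi'(z_i)=3\kappa\varphi'(g_i)$. At stage $2i$ it is
$g_i=\rho\varepsilon_i$ and $z_i=0$, because $\varphi'(6\rho)=2\varphi'(\frac32\rho)$.
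Hence RH pays at least $m\varphi(1-\rho)\ge m\varphi(9/19)$. The zero policy pays at most
$\kappa\varphi(\sqrt m)+O(m\kappa\rho^{3/2})=O(m^{5/6})$. Finally $F^*>0$, since the three terms
containing $\pi_i$ cannot vanish together.
\end{proof}

\begin{remark}
Tuning the weight of the impact costs does not repair RH. On instance (ii), multiplying the costs
in \eqref{plan} by a constant multiplies the policy by some $s>0$. The profit becomes
$m\big((4+20\sqrt2)s-\frac{40}3\sqrt2\,s^{3/2}\big)$, which is $O(m)$ uniformly in $s$.
\end{remark}

\section{Approximate certainty equivalence for general costs}\label{sec:gen}

Let $K\ge2$. We call a function $f$ \emph{$K$-doubling} if $f(2u)\le Kf(u)$ for all $u$, and
\emph{doubling} if this holds for some $K$. We replace (H1) by:
\begin{itemize}
\item[(H2)] All the functions $\phi_j$ and $\phi_j^*$ are $K$-doubling.
\end{itemize}
This condition is unaffected by positive weights on the $\phi_j$. It holds for sums of powers
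$|u|^p$ with exponents in a fixed compact subset of $(1,\infty)$.

\begin{theorem}\label{thm:suff}
Let (H0) and (H2) hold. There are responses $r_{t,j}$, depending only on $\phi_j$, $K$, and
$y_{1,j},\dots,y_{t-1,j}$, and a constant $C\ge1$, depending only on $K$, with the following property.
For every finite scenario tree and all $\alpha$, $b$, the policy $x$ of the rolling horizon scheme
satisfies, for every policy $\bar x$,
\begin{equation}\label{guargen}
F(x)\le\E\Big[C\sum_j\phi_j\big((A\bar x-b)_j\big)-\langle\alpha,\bar x\rangle\Big].
\end{equation}
In particular $F(x)\le CF^*$ if $\alpha=0$, and $-F(x)\ge-F^*/C^{K-1}$ if $b=0$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

Neither half of (H2) can be removed, whatever rule is used.

\begin{theorem}[Characterization]\label{thm:char}
Let $\phi$ satisfy the conditions on the costs in (H0), and consider the problems \eqref{pb}
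with $\phi_j=\phi$ for all $j$. The following are equivalent.
\begin{itemize}
\item[(i)] There is $C\ge1$ such that, for all block sizes and every injective $A$, some
forecast-based rule achieves, on every finite scenario tree, $F(x)\le CF^*$ whenever $\alpha=0$ and
$-F(x)\ge-F^*/C$ whenever $b=0$.
\item[(ii)] Both $\phi$ and $\phi^*$ are doubling.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{thm:suff} shows that (ii) implies (i). Assume (i) and fix $\sigma>0$. We use two
problems with $T=2$ and no information at stage $1$.

In the first, $\alpha=0$, the only decision is $x_1\in\R$, and the cost is $\phi(x_1-b)$. Let $b$
equal $2\sigma$ with probability $1/3$ and $-\sigma$ otherwise. The targets $b$ and $-b$ have the
same first forecast, so the rule chooses the same $x_1$ for both. For one of them its cost is at
least $\phi(2\sigma)/3$. For each of them, one of the decisions $\pm\sigma/2$ costs
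$\phi(3\sigma/2)$. Hence $\phi(2\sigma)\le3C\phi(3\sigma/2)$.

In the second, $b=0$, $x_1\in\R$, and $x_2$ ranges over the plane of vectors of $\R^3$ whose
coordinates sum to zero. The cost is $\sum_k\phi(u_k)$ with $u=x_1(1,1,1)+x_2$. When the rewards are
identically zero, (i) forces $u=0$. Thus the rule chooses $x_1=0$ whenever the first forecast is zero.
Now take the reward $\langle\beta,x_2\rangle=\langle\beta,u\rangle$, where $\beta$ is a uniform random
permutation of $(2\sigma,-\sigma,-\sigma)$. Its first forecast is zero, so the rule has
$\sum_ku_k=0$ and its profit is
\[
\E\sum_k\big[(\beta_k-\tfrac\sigma2)u_k-\phi(u_k)\big]\le3\phi^*(3\sigma/2).
\]
On the other hand, fix for each $s$ a maximizer $w(s)$ of $su-\phi(u)$ and let $u_k=w(\beta_k)$.
The sum $\sum_ku_k$ is deterministic, so this defines a policy. Its profit is
$\phi^*(2\sigma)+2\phi^*(\sigma)$. Hence $\phi^*(2\sigma)\le3C\phi^*(3\sigma/2)$.

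Since $(4/3)^3>2$, both functions are $(3C)^3$-doubling.
\end{proof}

\begin{remark}
For $\phi=\varphi$, the targets $b$ and $-b$ of the first problem have unique, opposite, nonzero
optimal decisions. So no forecast-based rule achieves $C=1$ under the square-root law.
\end{remark}

\section{Multistage portfolio models with market impact costs}\label{sec:port}

Let $x_t^i$ be the number of shares of asset $i$ held after trading at stage $t$, with $x_0$ given.
Let $\alpha_t$ be the vector of expected price changes for the next period, known at stage $t$. Let
$\Sigma_t\succeq0$ be a deterministic risk matrix and let $m_t^i>0$ be deterministic impact
coefficients. The investor maximizes
\begin{equation}\label{port}
\E\sum_{t=1}^T\Big[\langle\alpha_t,x_t\rangle-\tfrac12x_t^\top\Sigma_tx_t
-\sum_im_t^i\,|x_t^i-x_{t-1}^i|^{3/2}\Big].
\end{equation}
This is a mean-variance objective as in \cite{gp,boyd}, with the impact law of \cite{glt}.
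It satisfies (H0) and (H1) when $Ax-b$ has the components
$(3m_t^i/2)^{2/3}(x_t^i-x_{t-1}^i)$ and $\Sigma_t^{1/2}x_t$. A random benchmark can be included in $b$.

By Theorem \ref{thm:reg}, the value of \eqref{port} under RH-REG is at least the optimal value of
the same problem with coefficients $7m_t^i$. This holds for every finitely supported signal process and
any number of assets and periods. Along a scenario, RH-REG solves $T$ deterministic conic programs.

Suppose now that the impact coefficients are random and lie in $[m_t^i/\kappa,m_t^i]$. This is the
case when impact is charged on dollar amounts, as in \cite{glt}, and prices stay in a band. Running
RH-REG with the upper bounds $m_t^i$ then gives the same statement with $7\kappa$ times the true
coefficients.

The instances of Theorem \ref{thm:rh}-(ii),(iii) are trading problems with side conditions. Each asset
can be traded at one date only, and the trades $a_i$ have no direct cost. The net exposures $z_i$ must
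be hedged at the end, at the impact cost $H(z)$.

Our results do not cover the cash, sign, and position constraints of the models in \cite{glt}. Their
proportional transaction costs cannot be covered in general. Indeed, the conjugate of
$\phi(u)=|u|+\varphi(u)$ vanishes on $[-1,1]$. The second problem in the proof of Theorem
\ref{thm:char}, with $\sigma=2/3$, then shows that no forecast-based rule secures a positive share of
the optimal profit.

\section{Conclusion}

For the problems \eqref{pb}, certainty equivalence holds up to a constant factor exactly when the cost
and its conjugate are doubling. Under the square-root law, the usual rolling horizon policy does not
attain a constant factor, while a quadratic regularization with adaptive penalties does. This is a proved
advantage of regularization for the impact costs studied in \cite{glt}. It concerns the quality of a
one-pass policy and is not a complexity bound for SDDP.

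We have not optimized the constant $7$ and we report no numerical tests. The best constant for
forecast-based rules is open. So is the worst-case cost ratio of RH for $\alpha=0$, which we have placed
between the orders $T^{1/6}$ and $T^{1/4}$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Theorem \ref{thm:rh}-(iii).}
Let $L=1+\log_2m$ and $\sigma=2L+5$. There are $m$ rounds of $L+1$ stages, numbered $\ell=0,\dots,L$
within each round, so $T=m(L+1)$. At stage $0$ of round $i$ we choose $a_i$, with unit reward
$\varepsilon_i$. At stage $\ell\ge1$ we choose $g_{i,\ell}^+$ and $g_{i,\ell}^-$, with unit rewards
$\sigma\varepsilon_{i,\ell}$ and $-\sigma\varepsilon_{i,\ell}$. All signs are uniform and independent, and
each is revealed at its own stage. The cost is
\[
H(z)+\sum_{i,\ell}\big(\varphi(g_{i,\ell}^+)+\varphi(g_{i,\ell}^-)\big),\qquad
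z_i=a_i+\sum_\ell(g_{i,\ell}^++g_{i,\ell}^-).
\]
As in (ii), the optimal profit is at least $m^{3/2}/3$.

Fix a scenario and a round $i$ of RH. Let $\delta=\delta_i=\sum_{i'<i}|z_{i'}|$, and suppose
$\delta\le1$. In later rounds the forecast rewards are zero and the variables $a_{i'}$ are free. So the
later variables $g$ are planned to be zero, and $H$ can be replaced by its minimum $h(z_i)$ over
$z_{i+1},\dots,z_m$. The function $h$ is finite and convex. By \eqref{had}, $h(s)\ge\varphi(s)$ and
$h(0)\le\varphi(\delta)$. Every $\eta\in\partial h(s)$ therefore satisfies
$\eta s\ge\varphi(s)-\varphi(\delta)$. If $|s|>\delta$, this gives $\eta s>0$ and
$\sqrt{|s|}\le\sqrt\delta+\frac32|\eta|$. In all cases,
\begin{equation}\label{force}
|s|\le2\delta+5\eta^2,\qquad s\operatorname{sign}(\eta)\ge-\delta .
\end{equation}

Let $s_\ell$ be the value of $z_i$ planned at stage $\ell$. Let $c_\ell$ be the sum of the variables of
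round $i$ implemented up to and including that stage. By optimality, there is
$\eta_\ell\in\partial h(s_\ell)$ such that each free variable $g$ of the round with forecast reward
$\beta$ is planned at $\psi(\beta-\eta_\ell)$. Moreover $\eta_0=\varepsilon_i$. It follows that
\[
c_\ell=s_\ell+2(L-\ell)\psi(\eta_\ell),\qquad
c_{\ell-1}=c_\ell+\psi(\sigma+\eta_\ell)-\psi(\sigma-\eta_\ell)\quad(\ell\ge1).
\]
The first identity and \eqref{force} give $|c_\ell|\le2\delta+\sigma\eta_\ell^2$ and
$c_\ell\operatorname{sign}(\eta_\ell)\ge-\delta$. The difference $\psi(\sigma+\eta)-\psi(\sigma-\eta)$ has
the sign of $\eta$ and modulus at least $4\sigma|\eta|$. The second identity then gives
\[
4\sigma|\eta_\ell|\le|c_{\ell-1}|+\delta\le3\delta+\sigma\eta_{\ell-1}^2 .
\]
Since $|\eta_0|=1$ and $\delta/\sigma\le1/2$, induction on $\ell$ yields
$|\eta_\ell|\le\delta/\sigma+2^{1-2^\ell}$. The round ends with $z_i=s_L$, and $2^L=2m$. By \eqref{force},
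\[
|z_i|\le2\delta+10\delta^2/\sigma^2+40\cdot4^{-2m}\le3\delta+40\cdot4^{-2m}.
\]
Thus $\delta_{i+1}\le4\delta_i+40\cdot4^{-2m}$. As $\delta_1=0$, induction on $i$ gives
$\delta_i\le\frac{40}3\,4^{i-1-2m}\le1$ for all $i\le m$, which justifies the assumption $\delta\le1$.

In every round, $|a_i|=|c_0|\le2+\sigma$. Each variable $g$ earns at most $\varphi^*(\sigma)$ net of its
own cost, and $H\ge0$. The profit of RH is therefore at most $m(2+\sigma+\frac23L\sigma^3)=O(mL^4)$.
Its share of the optimal profit is $O(L^4/\sqrt m)=O(T^{-1/2}\log^{9/2}T)$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:suff}.}
Fix $j$ and drop it from the notation. Write $G=\phi^*$ and $K'=K/(K-1)$. The function $G$ is finite and
superlinear. Being doubling, it is positive away from $0$.

\emph{Scaling.} For $f\in\{\phi,G\}$ and $0<\lambda\le1$ we have
\begin{equation}\label{scal}
\lambda^Kf(u)\le f(\lambda u)\le\lambda^{K'}f(u).
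\end{equation}
Indeed, the right derivative satisfies $uf'(u)\le f(2u)\le Kf(u)$ for $u>0$, so $f(u)/u^K$ is
nonincreasing. This is the first inequality. It implies
\[
f^*(\lambda^{K-1}y)=\sup_u\{\lambda^Kyu-f(\lambda u)\}\le\lambda^Kf^*(y),
\]
which is the second inequality for $f^*$. We also have, for $Y>0$,
\begin{equation}\label{young}
\phi\big(G(Y)/Y\big)=\sup_{y\ge0}\big\{yG(Y)/Y-G(y)\big\}\le G(Y),
\end{equation}
because the expression in braces is nonpositive for $y\ge Y$.

\emph{The responses.} Let $\chi$ and $\chi_+$ be the projections of $\R$ onto $[-1,1]$ and $[0,1]$. Write
$S_t=S_t(y)$. For each scale $\rho\in\{2^k:k\in\mathbb Z\}$ set
\[
h_t^\rho=\chi_+\Big(\max_{s\le t}\frac{y_s}\rho-1\Big)-\chi_+\Big(\max_{s\le t}\frac{-y_s}\rho-1\Big)
+\omega_t^\rho,\qquad \omega_t^\rho=\mathbf 1_{\{S_{t-1}\ge\rho\}}\,\chi\Big(\frac{y_t}\rho\Big).
\]
With a constant $\theta>0$ to be chosen, define
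\[
u_t=r_t(y_t)=\theta\sum_\rho\frac{G(\rho)}\rho\,h_t^\rho .
\]
Let $M=\max_t|y_t|$ and $Y=\max(M,S_T)$. If $Y=0$, all terms vanish and \eqref{genP} below is trivial, so
let $Y>0$. We have $|h_t^\rho|\le2$, and $h_t^\rho=0$ for $\rho>Y$. By \eqref{scal},
\begin{equation}\label{geom}
\sum_{\rho\le Y}\frac{G(\rho)}\rho\le B\,\frac{G(Y)}Y,\qquad B=\frac1{1-2^{1-K'}} .
\end{equation}
Hence the series converges locally uniformly in $y_t$, and $r_t$ is continuous and nondecreasing. As
$y_t\to\pm\infty$, every large scale $\rho\le|y_t|/2$ has $h_t^\rho=\pm1$, so $r_t$ is onto. Thus $r_t$ is a
response.

\emph{The pathwise inequality.} Let $\Gamma^\rho=\sum_ty_t\Delta h_t^\rho$. The first term of $h_t^\rho$ is
nondecreasing in $t$ and changes only when $y_t>\rho$. The second, with its sign, is nonincreasing and
changes only when $y_t<-\rho$. Together they contribute at least $0$ to $\Gamma^\rho$, and at least $\rho$
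if $M\ge2\rho$.

For the third term, $(y_t/\rho-\omega_t^\rho)\Delta\omega_t^\rho\ge0$. This follows from the projection
property if $S_{t-1}\ge\rho$, and otherwise $\Delta\omega_t^\rho=0$. Therefore
\[
\sum_ty_t\Delta\omega_t^\rho\ge\rho\sum_t\omega_t^\rho\Delta\omega_t^\rho
\ge\frac\rho2\sum_t(\Delta\omega_t^\rho)^2 .
\]
In particular $\Gamma^\rho\ge0$ for all $\rho$. We claim that $\Gamma^\rho\ge\rho$ for some scale
$\rho\ge Y/32$.
\begin{itemize}
\item If $M\ge Y/8$, take $\rho\in(M/4,M/2]$.
\item If $M<Y/8$, then $Y=S_T$ and all increments of $y$ are smaller than $Y/4$ in modulus. Take
$\rho\in[Y/8,Y/4)$. Since $S_{T-1}^2\ge\frac{15}{16}Y^2$, there is a first $\tau\le T$ with
$S_{\tau-1}\ge\rho$. Then $S_\tau^2\le\rho^2+2(Y/4)^2\le\frac3{16}Y^2$, and $\omega_t^\rho=y_t/\rho$ for
$t\ge\tau$. Hence $\Gamma^\rho\ge(Y^2-S_\tau^2)/(2\rho)\ge\rho$.
\end{itemize}
It follows that $\sum_ty_t\Delta u_t\ge\theta G(Y/32)\ge\theta K^{-5}G(Y)$. If $2B\theta\le1$, then
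\eqref{geom}, \eqref{scal}, and \eqref{young} give $\phi(u_T)\le(2B\theta)^{K'}G(Y)$. Since $K'>1$, we can
choose $\theta\le1/(2B)$, depending only on $K$, such that $(2B\theta)^{K'}\le c:=\theta K^{-5}/2$. The
quantity \eqref{defP} then satisfies
\begin{equation}\label{genP}
P\ge c\,G(S_T).
\end{equation}

\emph{End of the proof.} Let $\bar S=S(\bar u)$, with $\bar u$ as in Lemma \ref{lem:comp}. By \eqref{genP} and
\eqref{scal},
\[
S_T\bar S-P\le c\,\phi(\bar S/c)\le c^{1-K}\phi(\bar S).
\]
It remains to compare $\E\phi(\bar S)$ with $\E\phi(\bar u_T)$, which is the classical Marcinkiewicz
argument. Let $p_0=(1+K')/2$, $p_1=K+1$, and $Z=|\bar u_T|$. The map $\bar u_T\mapsto\bar S$ is subadditive.
For $s>0$, split $\bar u_T$ according to whether $Z>s$, and apply \eqref{burk} with $p_0$ and $p_1$ to the two
parts. This gives
\[
\mathbb P(\bar S>s)\le C_0\,\E\big[(Z/s)^{p_0}\mathbf 1_{\{Z>s\}}+(Z/s)^{p_1}\mathbf 1_{\{Z\le s\}}\big],
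\]
where $C_0$ depends only on $K$. Integrating against $\phi(s)\,ds/s$ and using \eqref{scal} on both sides,
\[
\frac1K\,\E\phi(\bar S)\le C_0\Big(\frac1{K'-p_0}+1\Big)\E\phi(Z).
\]
Lemma \ref{lem:comp} now gives \eqref{guargen} with a constant $C\ge1$ depending only on $K$. If $\alpha=0$,
take $\bar x=x^*$. If $b=0$, take $\bar x=\lambda x^*$ with $\lambda=C^{1-K}$. Then $C\lambda^{K'}=\lambda$, and
\eqref{scal} gives $F(x)\le\lambda F^*$.\hfill$\square$

\end{document}
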